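\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{Viscosity creates new directions for configuration tracking}
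\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study configuration tracking, on finite time intervals and with no bound on the controls, for a smooth underactuated rigid body in an unbounded three-dimensional Navier--Stokes fluid with the no-slip condition. We show that the boundary layer generates control directions that are absent from Kirchhoff's model, and we add them to the known high order conditions. As a consequence, if the Lie algebra generated by the unactuated directions does not contain all translations, then a body of any shape can track any curve, by a feedback that works for all weak solutions with initial energy below a given bound. For bodies with three orthogonal planes of symmetry, actuators along the principal axes and no external force, we obtain a necessary and sufficient condition. For instance, three thrusters through the centre of a homogeneous ball make it track any attitude and position, although in an ideal fluid they have no effect on the attitude.
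\end{abstract}

\maketitle

\section{Introduction}

Oscillating controls allow an underactuated mechanical system to stay close to curves that are not among its trajectories. The directions gained in this way are described by symmetric products~\cite{BL}, by the cones obtained by iterating them~\cite{BS10}, and by Lie brackets, which enter through kinematic reduction~\cite{BS15}. The guiding example of the theory is an ellipsoidal submarine with two torques and one thruster. Its study was begun by Chambrion and Sigalotti~\cite{CS}. Barbero-Li\~n\'an and Sigalotti~\cite{BS15} settled the most symmetric case, in which the cones of~\cite{BS10} miss one direction.

These works replace the water by a potential flow. Here we keep the Navier--Stokes equations and ask what viscosity does for a vehicle whose symmetric products are not enough. A vibrating body is surrounded by a thin layer of fluid that responds with a phase shift. If the vibration has frequency $\Omega$ and velocity of order $\Omega^{1/4}$, this layer produces a mean force and torque of order one. We compute them and call the result the \emph{viscous product}. It is hidden under an inertial term of order $\Omega^{1/2}$, and the condition under which the controls can cancel that term is precisely the condition for kinematic reduction used in~\cite{BS15}.

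For a smooth body in a fluid filling the rest of $\R^3$, with unbounded controls and on finite time intervals, we prove the following.
\begin{enumerate}
\item If the cones generated by symmetric and viscous products fill $\mathfrak{se}(3)$, then every curve can be tracked (Theorem~\ref{thm:main}). The feedback measures only the configuration of the body, and it works for every Leray solution with initial energy below a given bound.
\item If the Lie algebra generated by the \emph{unactuated} directions does not contain all translations, then this holds for every shape, mass distribution and viscosity (Theorem~\ref{thm:any}). Examples are the three actuators of~\cite{CS,BS15}, three independent thrusters through a common point, and any five independent actuators.
\item For a body with three orthogonal planes of symmetry, actuators along its principal axes and no external force, tracking in this sense is possible if and only if no nontrivial product of the three reflections fixes all the actuators (Theorem~\ref{thm:iff}).
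\end{enumerate}
Both (2) and (3) are false for Kirchhoff's model.

The mean torque due to an oscillating boundary layer is known in acoustics. It was computed by Busse and Wang~\cite{BW} and related to dissipation by Zhang and Marston~\cite{ZM}. For formal averaging of vibrating bodies and walls, see~\cite{Vl,IM}. We need a formula valid for any body, and a proof that it describes the limit of weak solutions whose velocities become unbounded. In control theory, Lecaros and Rosier~\cite{LR} proved local controllability of a vehicle in an inviscid fluid with vorticity, using a flux through the hull. With controls on an outer wall, in two dimensions, Kolumb\'an~\cite{Ko} proved controllability of a body under Navier slip conditions, and Glass, Kolumb\'an and Sueur~\cite{GKS} proved tracking in a perfect fluid. The latter point out that tracking forbids the time rescaling which usually reduces a viscous problem to an inviscid one. Our removal of control directions one at a time follows~\cite{AS,BS10}. Oscillations whose amplitude is increased in order to retain the effect of a wall also appear in~\cite{walls}, for a fluid alone.

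Section~\ref{S2} introduces the two models. Section~\ref{S3} defines the tracking property and treats fully actuated bodies and the obstruction due to symmetry. Section~\ref{S4} contains the analysis of the boundary layer, the three theorems and the examples.

\section{Notation and preliminaries}\label{S2}

Let $I=[0,\tau]$, let $Q={\rm SE}(3)\subset\R^{12}$, with elements $g=(A,q)$, and let $\g=\mathfrak{se}(3)=\R^3\times\R^3$, with elements $\xi=(\omega,v)$ and canonical basis $e_1,\dots,e_6$. We write
\[
\xi^\sharp(x)=v+\omega\times x,\qquad g\xi=(AS(\omega),Av),\qquad
[\xi,\xi']=(\omega\times\omega',\ \omega\times v'-\omega'\times v),
\]
where $S(\omega)x=\omega\times x$. For a convex cone $K$ we put ${\rm L}(K)=K\cap(-K)$. Finally, $\jx=(1+|x|^2)^{1/2}$.

We always use a frame attached to the body. The body $\cS\subset\R^3$ is the closure of a smooth bounded domain, and $\cF=\R^3\setminus\cS$ is connected. The unit normal $n$ to $\partial\cS$ points into $\cF$. The density $\rho$ equals $1$ on $\cF$ and is measurable and bounded between positive constants on $\cS$. We fix an open ball $B_R\supset\cS$ centred at the origin.

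\subsection{Kirchhoff's model}

Put $(w,\varphi)=\int_{\R^3}\rho\,w\cdot\varphi$, with norm $\|\cdot\|$, and
\[
H=\{w\in L^2(\R^3,\R^3)\mid \dive w=0,\ w=\xi_w^\sharp\text{ on $\cS$ for some }\xi_w=(\omega_w,v_w)\in\g\}.
\]
Note that $|\xi_w|\le C\|w\|_{L^2(\cS)}$. The relative velocity is $\tilde w=w-\xi_w^\sharp$.

For $\eta\in\g$, let $\Phi_\eta$ be the harmonic function on $\cF$ that vanishes at infinity and satisfies $\partial_n\Phi_\eta=\eta^\sharp\cdot n$. Since the flux is zero, $\nabla^j\Phi_\eta=O(|x|^{-2-j})$. Let $\sP\eta\in H$ be equal to $\eta^\sharp$ on $\cS$ and to $\nabla\Phi_\eta$ on $\cF$. The inertia matrix, added masses included, is defined by $\cM\eta\cdot\chi=(\sP\eta,\sP\chi)$. Solenoidal fields vanishing on $\cS$ are orthogonal to gradients, so
\begin{equation}\label{riesz}
(\sP\eta,\varphi)=\cM\eta\cdot\xi_\varphi\qquad\text{for all }\varphi\in H .
\end{equation}
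Define $\Gamma\colon\g\times\g\to\g$ by $\cM\Gamma(\xi,\eta)\cdot\chi=\cM\eta\cdot[\xi,\chi]$. If $\xi=(\omega,v)$ and $\cM\eta=(\Pi,P)$, then
\begin{equation}\label{Gamma}
\cM\Gamma(\xi,\eta)=(\Pi\times\omega+P\times v,\ P\times\omega).
\end{equation}
The symmetric product is $\langle\xi:\eta\rangle=-\Gamma(\xi,\eta)-\Gamma(\eta,\xi)$. Kirchhoff's equations are
\[
\dot g=g\xi,\qquad \dot\xi=\Gamma(\xi,\xi)+f,\qquad f=Y(t,g)+\sum_{a=1}^ku_aY_a .
\]
Here $\Y=\{Y_1,\dots,Y_k\}\subset\g$, and $\cM Y_a$ is the pair (torque, force) exerted by the $a$th actuator. The map $Y\colon I\times Q\to\g$ is bounded and continuous. It accounts for external forces such as weight and buoyancy.

\subsection{The viscous model}

Fix $\nu>0$. The velocity $w(t)\in H\cap H^1(\R^3)$ and the pressure $\varpi$ satisfy
\begin{gather*}
\partial_tw+(\tilde w\cdot\nabla)w+\omega_w\times w+\nabla\varpi=\nu\Delta w\quad\text{in }\cF,\\
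\int_\cS\rho\,(\partial_tw+\omega_w\times w)\cdot\chi^\sharp
=\int_{\partial\cS}\big(\nu(\nabla w+\nabla w^T)n-\varpi n\big)\cdot\chi^\sharp+\cM f\cdot\chi
\quad\text{for all }\chi\in\g .
\end{gather*}
We use the weak formulation of~\cite{Se,Su}. Let
\[
V=H\cap H^1(\R^3),\qquad X=\{\varphi\in V\mid \jx\nabla\varphi\in L^2\},\qquad \cD=H\cap C_c^\infty(\R^3),
\]
with their natural norms on $V$ and $X$. Cutting off a vector potential of $\chi^\sharp$ gives a linear map $\Lambda\colon\g\to\cD$ with $\Lambda\chi=\chi^\sharp$ on $B_R$. The space $\cD$ is dense in $H$, $V$ and $X$. To see this, subtract $\Lambda\xi_\varphi$ and use the usual truncation and approximation of solenoidal fields in exterior domains~\cite[Chapter~III]{Ga}. Put
\[
a(w,\varphi)=\int_{\R^3}\nabla w:\nabla\varphi,\qquad
b(w,z,\varphi)=\big((\tilde w\cdot\nabla)\varphi+\omega_w\times\varphi,\ z\big).
\]
By H\"older's inequality,
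\begin{align}
|b(w,z,\varphi)|&\le C\big(\big\||w||z|\big\|+\|w\|\|z\|\big)\|\varphi\|_X,\label{b1}\\
|b(w,z,\varphi)|&\le C\|w\|\,\|\jx^3z\|_{L^\infty}\|\varphi\|_V.\label{b2}
\end{align}
For $w\in V$ and $z,\varphi\in X$ we have $b(w,z,\varphi)=-b(w,\varphi,z)$. This identity extends $b(w,z,\cdot)$ continuously to $V$ when $z\in X$.

\begin{defn}
Let $E\ge0$ and $f\in L^\infty(I,\g)$. A \textbf{weak solution} with energy bound $E$ is a weakly continuous map $w\colon I\to H$ that belongs to $L^2(I,V)$ and satisfies, for all $t\in I$ and $\varphi\in X$,
\begin{gather}
(w(t)-w(0),\varphi)=\int_0^t\big[b(w,w,\varphi)-\nu a(w,\varphi)+(\sP f,\varphi)\big],\label{weak}\\
\tfrac12\|w(t)\|^2+\nu\int_0^ta(w,w)\le E+\int_0^t(\sP f,w).\label{energy}
\end{gather}
\end{defn}

Every Leray solution with $\frac12\|w(0)\|^2\le E$ is of this kind. We record two standard facts.

\begin{lemma}\label{lem:rel}
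Let $w$ be a weak solution and let $Z$ be a $C^1$ curve in a finite-dimensional subspace of $X$. Put $r=w-Z$ and
\[
\cR(\varphi)=(\sP f-\dot Z,\varphi)-\nu a(Z,\varphi)+b(w,Z,\varphi).
\]
Then, for $t\in I$ and $\varphi\in X$,
\begin{gather}
(r(t)-r(0),\varphi)=\int_0^t\big[b(w,r,\varphi)-\nu a(r,\varphi)+\cR(\varphi)\big],\label{rweak}\\
\tfrac12\|r(t)\|^2+\nu\int_0^ta(r,r)\le E-(w(0),Z(0))+\tfrac12\|Z(0)\|^2+\int_0^t\cR(r).\label{renergy}
\end{gather}
\end{lemma}

\begin{proof}
The first formula restates \eqref{weak}. For the second, expand $\|w-Z\|^2$, use \eqref{energy}, and differentiate $(w,Z)$ by means of \eqref{weak}, noting that $b(w,w,Z)=-b(w,Z,r)$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $w_j\colon I\to H$ be weakly continuous and bounded in $L^\infty(I,H)\cap L^2(I,V)$, and let $f_j$ be bounded in $L^\infty(I,\g)$. Let $\cD_0\subset\cD$ have dense span in $X$. Assume that \eqref{energy}, and \eqref{weak} for each $\varphi\in\cD_0$, hold up to errors tending to zero uniformly in $t$. Then, along a subsequence, $f_j$ converges weakly-$*$ to some $f$, $w_j(t)\rightharpoonup w(t)$ for every $t$, $\xi_{w_j}\to\xi_w$ uniformly, and $w$ is a weak solution for $f$.
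\end{lemma}

\begin{proof}
For $\varphi\in\cD_0$ the functions $(w_j,\varphi)$ are uniformly Lipschitz, up to a vanishing error. A diagonal argument gives a weakly continuous $w$ such that $(w_j,\varphi)\to(w,\varphi)$ uniformly for each $\varphi\in H$. Hence $w_j(t)\to w(t)$ in $H^{-1}(B)$ for every ball $B$, and the bound in $L^2(I,V)$ gives convergence in $L^2(I\times B)$. We can therefore pass to the limit in \eqref{weak}, which extends to $\varphi\in X$ by \eqref{b1}. Inequality \eqref{energy} follows from \eqref{riesz} and lower semicontinuity.
\end{proof}

\section{Tracking problem}\label{S3}

Since we cannot rely on uniqueness of weak solutions, we look for a feedback that works for all of them. Fix a distance on $Q$ inducing its topology, a reference curve $\gamma\colon I\to Q$, an energy bound $E$ and a gain $\kappa>0$. A \emph{feedback} is a continuous, compactly supported map $F\colon I\times\R^{12}\to\g$. A \emph{closed-loop solution} is a triple $(w,g,y)$ in which $w$ is a weak solution with energy bound $E$ and
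\begin{equation}\label{loop}
f(t)=Y(t,g(t))+F(t,y(t)),\qquad \dot g=g\xi_w,\qquad \dot y=\kappa(g-y),\qquad g(0)=y(0)=\gamma(0).
\end{equation}
Thus $y$ is a filtered measurement of the configuration.

Closed-loop solutions exist for every $w(0)\in H$, with $E=\frac12\|w(0)\|^2$. Indeed, take a sequence in $\cD$ with dense span in $X$, and couple the corresponding Galerkin approximations of \eqref{weak} with \eqref{loop}. These ordinary differential equations have global solutions, by Peano's theorem and the energy identity. Lemma~\ref{lem:comp} applies, and uniform convergence of $\xi_{w_j}$ implies that of $g_j$ and $y_j$.

\begin{defn}
Given $\epsilon>0$, a feedback is \textbf{successful} if all its closed-loop solutions satisfy $\dist(g(t),\gamma(t))<\epsilon$ on $I$. The viscous system has the \textbf{feedback tracking property (FTP)} if, for every continuous curve $\gamma$ and all $\epsilon,E>0$, there exist $\kappa>0$ and a successful feedback of the form $\sum_{a=1}^kU_a(t,y)Y_a$ with $U_1,\dots,U_k$ smooth.
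\end{defn}

\begin{remark}
By approximation, it is enough to consider smooth curves. The FTP provides, for every initial velocity of the body and the fluid in $H$, controls $u_a(t)=U_a(t,y(t))$ of class $C^1$ and a corresponding Leray solution that stays $\epsilon$-close to $\gamma$. It therefore implies the analogue of the strong configuration tracking property of~\cite{BS15}.
\end{remark}

\subsection{Tracking results for fully actuated bodies}

If every direction is available, a stiff spring is enough.

\begin{prop}\label{prop:spring}
For every smooth $\gamma$ and all $\epsilon,E>0$ there exist $\kappa>0$ and a smooth successful feedback with values in $\g$.
\end{prop}

\begin{proof}
Let $\mathcal O$ be a relatively compact neighbourhood of the identity such that $\dist(g\gamma(t),\gamma(t))<\epsilon$ for $g\in\mathcal O$ and $t\in I$. Let $\Theta\in C^\infty(Q,[0,1])$ vanish at the identity and equal $1$ outside $\mathcal O$. Define $F_1$ on $I\times Q$ by
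\[
\cM F_1(t,g)\cdot\chi=-\tfrac{\rm d}{{\rm d}s}\big|_{s=0}\Theta\big(g\exp(s\chi)\gamma(t)^{-1}\big),
\]
extend it to a smooth feedback, and take $F=\kappa F_1$.

Write $\dot\gamma=\gamma\xi_{\rm ref}$ and apply Lemma~\ref{lem:rel} with $Z=\Lambda\xi_{\rm ref}$. Since $\xi_r=\xi_w-\xi_{\rm ref}$, we have $(\sP F_1(t,g),r)=-\frac{\rm d}{{\rm d}t}\Theta(g\gamma^{-1})$. Put $m(t)=1+\sup_{s\le t}\|r(s)\|^2$. The equation for $y$ gives
\[
\kappa|F_1(t,y)-F_1(t,g)|\le C\kappa|y-g|\le C\sup_{s\le t}|\dot g(s)|\le Cm(t)^{1/2}.
\]
The other terms of $\cR(r)$ are bounded by $Cm$, because $Z$ is smooth and compactly supported. Therefore
\[
\tfrac12\|r(t)\|^2+\kappa\Theta\big(g(t)\gamma(t)^{-1}\big)\le C+C\int_0^tm,
\]
with $C$ independent of $\kappa$ and of the solution. By Gronwall's lemma the right-hand side is bounded independently of $\kappa$. For large $\kappa$ we get $\Theta<1$, so $g\gamma^{-1}\in\mathcal O$ on $I$.
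\end{proof}

\subsection{An obstruction to tracking}

An orthogonal involution $\sigma$ of $\R^3$ acts on fields by $(\sigma w)(x)=\sigma w(\sigma x)$, and hence on $\g$ by $\sigma(\omega,v)=((\det\sigma)\sigma\omega,\sigma v)$.

\begin{prop}\label{prop:sym}
Let $Y=0$. If an orthogonal involution $\sigma\ne{\rm Id}$ preserves $\cS$, $\rho$ and each $Y_a$, then the FTP fails.
\end{prop}

\begin{proof}
The scalar product and the forms $a$ and $b$ are invariant, and $\sigma\sP Y_a=\sP Y_a$. Choose the sequence in $\cD$ used for existence so that each term satisfies $\sigma\varphi=\pm\varphi$. Build the Galerkin approximations from the even terms only, starting at $w(0)=0$. For odd $\varphi$ both sides of \eqref{weak} vanish, so Lemma~\ref{lem:comp} still applies. Thus every feedback with values in $\spn\Y$ has a closed-loop solution with $\sigma\xi_w=\xi_w$. Along it, $\gamma(0)^{-1}g(t)$ stays in the proper closed subgroup of motions commuting with $\sigma$.
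\end{proof}

\subsection{Previous results for Kirchhoff's model}\label{Sprev}

We recall these for comparison only. In the present setting the cones of~\cite{BS10} are obtained from $\spn\Y$ by repeatedly adding to a cone $K$ the vectors $-\langle\eta:\eta\rangle$, $\eta\in{\rm L}(K)$, and taking the closed convex cone generated. If they reach $\g$, Kirchhoff's system can track every curve. By~\cite[Section~4.3]{BS15} the same holds, with free initial velocity, if two consecutive cones are linear spaces, the first generates $\g$ as a Lie algebra, and the second contains the external force. The last hypothesis prevents one from treating viscosity as an external force, since viscous stresses need not respect that subspace.

\section{Tracking conditions in a viscous fluid}\label{S4}

We define the viscous product in Section~\ref{Sprod}. Sections~\ref{Sweight}--\ref{Saver} show that it is an available direction, and the tracking theorems follow in Section~\ref{Scrit}.

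\subsection{The viscous product}\label{Sprod}

The potential flow slips along $\partial\cS$ with the tangent velocity $s_\eta=\nabla\Phi_\eta-\eta^\sharp$. Define the matrices $\cG$ and $\cB$ by
\[
\cG\eta\cdot\chi=\int_{\partial\cS}s_\eta\cdot s_\chi,\qquad \cB=\cM^{-1}\cG .
\]
The first one governs the classical damping of an oscillating body~\cite[\S5.13]{Ba}. It is positive definite for every shape. Indeed, if $s_\eta=0$ with $\eta=(\omega,v)$, then $\sP\eta\in H^1(\R^3)$ and $\curl\sP\eta=2\omega\mathbf 1_\cS$. Integration over large balls gives $\omega=0$. So $\sP\eta$ is harmonic and square integrable on $\R^3$, and $\eta=0$.

Given $\eta_1,\eta_2\in\g$, we write $\eta(\theta)=\eta_1\cos\theta+\eta_2\sin\theta$.

\begin{defn}
The \textbf{viscous product} of $\eta_1$ and $\eta_2$ is
\begin{equation}\label{visc}
\begin{aligned}
\{\eta_1,\eta_2\}&=-\frac1{2\pi}\int_0^{2\pi}\Gamma\big(\cB\eta(\theta-\tfrac\pi4),\eta(\theta)\big)\,{\rm d}\theta\\
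&=2^{-3/2}\big[\Gamma(\cB\eta_2,\eta_1)-\Gamma(\cB\eta_1,\eta_2)-\Gamma(\cB\eta_1,\eta_1)-\Gamma(\cB\eta_2,\eta_2)\big].
\end{aligned}
\end{equation}
\end{defn}

It is a quadratic function of the pair $(\eta_1,\eta_2)$ and does not depend on $\nu$.

\subsection{Two weighted estimates}\label{Sweight}

The form $b$ contains the unbounded coefficient $\omega\times x$. The next two lemmas deal with it.

\begin{lemma}\label{lem:far}
Let $0<\ell\le1$ and $m\in\{1,i\}$. Let $z\in H^1(\R^3,\mathbb C^3)$ be solenoidal, let $\jx\psi\in L^2$, and assume that $J=\curl z$ satisfies $mJ-\ell^2\Delta J=\curl\psi$ for $|x|>R$. Then
\[
\|(|x|-R)_+\nabla z\|\le C\big(\|z\|+\ell\|\nabla z\|+\ell^{-1}\|\jx\psi\|\big).
\]
\end{lemma}

\begin{proof}
By interior regularity, $J\in H^1_{\rm loc}$ for $|x|>R$. Let $\vartheta$ be $1$-Lipschitz and compactly supported in that region, with $0\le\vartheta\le(|x|-R)_+$. Testing with $\vartheta^2\bar J$ and taking moduli, we get
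\[
\|\vartheta J\|^2+\ell^2\|\vartheta\nabla J\|^2\le C\big(\ell^2\|J\|+\|\vartheta\psi\|\big)\|\vartheta\nabla J\|+C\|\psi\|\|\vartheta J\| .
\]
Hence $\|\vartheta J\|\le C(\ell\|J\|+\ell^{-1}\|\jx\psi\|)$. The identity $\|\nabla(\vartheta z)\|^2=\|\curl(\vartheta z)\|^2+\|\dive(\vartheta z)\|^2$ gives $\|\vartheta\nabla z\|\le\|\vartheta J\|+3\|z\|$. Now let $\vartheta$ increase to $(|x|-R)_+$.
\end{proof}

Put $\|r\|_-=\|\jx^{-1}r\|$ and $\|r\|_{X'}=\sup\{(r,\varphi)\mid\|\varphi\|_X\le1\}$.

\begin{lemma}\label{lem:interp}
For $r\in V$ and $0<\ell\le1$ we have $\|r\|_-\le C(\ell\|r\|_V+\ell^{-1}\|r\|_{X'})$.
\end{lemma}

\begin{proof}
Let $\psi=\jx^{-2}r$, and let $z\in V$ solve $(z,\varphi)+\ell^2a(z,\varphi)=(\psi,\varphi)$ for all $\varphi\in V$. Then $\|z\|+\ell\|\nabla z\|\le C\|r\|_-$. Testing with curls shows that Lemma~\ref{lem:far} applies with $m=1$, so $\|z\|_X\le C\ell^{-1}\|r\|_-$. The choice $\varphi=r$ gives
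\[
\|r\|_-^2=(z,r)+\ell^2a(z,r)\le C\|r\|_-\big(\ell^{-1}\|r\|_{X'}+\ell\|r\|_V\big).\qedhere
\]
\end{proof}

\subsection{The oscillating boundary layer}\label{Slayer}

We now study the linear response to a force of frequency $\nu/\delta^2$. The main point is that the error in (iii) below is smaller than $\delta$. Constants are independent of $\delta$ and $\theta$, and a prime denotes the derivative in $\theta$.

\begin{prop}\label{prop:layer}
Fix $\eta_1,\eta_2\in\g$. For $0<\delta\le1$ there exist $W_1,W_2\in X$, bounded in $L^2\cap L^3$ uniformly in $\delta$, such that $W=W_1\cos\theta+W_2\sin\theta$ and $\eta=\eta(\theta)$ satisfy, for all $\varphi\in V$:
\begin{enumerate}
\item[(i)] $(W',\varphi)+\delta^2a(W,\varphi)=(\sP\eta',\varphi)$;
\item[(ii)] $|(W-\sP\eta,\varphi)|\le C\delta\|\varphi\|_V$ and $|b(\varphi,W,\varphi)-b(\varphi,\sP\eta,\varphi)|\le C\delta\|\varphi\|_V^2$;
\item[(iii)] $|b(W,W,\varphi)-(\sP\Gamma(\xi,\eta),\varphi)|\le C\delta^{3/2}\|\varphi\|_V$, where $\xi=\eta(\theta)-\delta\cB\eta(\theta-\frac\pi4)$.
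\end{enumerate}
\end{prop}

\begin{proof}
Extend all maps and forms complex-linearly, and put $\zeta=\eta_1-i\eta_2$ and $\mu=\delta e^{-i\pi/4}$. Let $d$ be the distance to $\cS$. Choose a collar $\cC=\{x\in\overline\cF\mid d(x)<d_0\}\subset B_R$ on which $d$ is smooth, and extend $n$ as $\nabla d$. We shall use Hardy's inequality, as in~\cite{Su}:
\begin{equation}\label{hardy}
\|\tilde\varphi/d\|_{L^2(\cC)}\le C\|\varphi\|_V .
\end{equation}

\emph{Step 1: an approximate solution.} Every smooth tangent field on $\partial\cS$ is the trace of $n\times\psi$ for some $\psi\in C_c^\infty(\cC)$. Choose successively $\psi_0\in C_c^\infty(\cC)$, a harmonic function $\phi$ on $\cF$ vanishing at infinity, and $\psi_1\in C_c^\infty(\cC)$, such that on $\partial\cS$
\[
n\times\psi_0=s_\zeta,\qquad
\partial_n\phi=-n\cdot\big(\curl\psi_0+(\cB\zeta)^\sharp\big),\qquad
n\times\psi_1=\nabla\phi+\curl\psi_0+(\cB\zeta)^\sharp .
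\]
The flux of $\phi$ is zero, so it decays like $\Phi_\zeta$. Put $\hat z=(\zeta-\mu\cB\zeta)^\sharp$ on $\cS$ and $\hat z=p+\beta$ on $\cF$, where
\[
p=\nabla\Phi_\zeta+\mu\nabla\phi,\qquad
\beta=\curl\big(\mu e^{-d/\mu}\psi_0+\mu^2(e^{-d/\mu}-1)\psi_1\big).
\]
Explicitly,
\begin{equation}\label{beta}
\beta=e^{-d/\mu}c-\mu^2\curl\psi_1,\qquad
c=-n\times\psi_0+\mu(\curl\psi_0-n\times\psi_1)+\mu^2\curl\psi_1 .
\end{equation}
The two traces of $\hat z$ on $\partial\cS$ agree. Hence $\hat z$ lies in the complexification of $X$, and $|\hat z|\le C\jx^{-3}$. Note that $|e^{-d/\mu}|\le e^{-d/2\delta}$.

We claim that
\begin{equation}\label{moment}
|(\hat z-\sP\zeta,\varphi)|\le C\delta^2|\chi|\qquad\text{if $\varphi\in\cD$ equals $\chi^\sharp$ on }B_R .
\end{equation}
Put $\phi_0=\phi+\Phi_{\cB\zeta}$, so that $\hat z-\sP\zeta=-\mu\sP\cB\zeta+\mathbf 1_\cF(\mu\nabla\phi_0+\beta)$. By \eqref{riesz}, the first term contributes $-\mu\,\cG\zeta\cdot\chi$. The solenoidal fields $\varphi$ and $\nabla\Phi_\chi$ have the same normal trace, and so do $\nabla\phi_0$ and $-\curl\psi_0$. Therefore
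\[
\int_\cF\nabla\phi_0\cdot\varphi=\int_\cF\nabla\phi_0\cdot\nabla\Phi_\chi
=-\int_\cF\curl\psi_0\cdot\nabla\Phi_\chi=\int_{\partial\cS}s_\zeta\cdot\nabla\Phi_\chi .
\]
Integrating \eqref{beta} along normals gives $\int_\cF\beta\cdot\varphi=-\mu\int_{\partial\cS}s_\zeta\cdot\chi^\sharp+O(\delta^2|\chi|)$. The terms of order $\mu$ cancel by the definition of $\cG$, which proves \eqref{moment}.

\emph{Step 2: the exact solution.} Since $\mu^2=-i\delta^2$, the Lax--Milgram lemma gives $z$ in the complexification of $V$ such that
\[
(z,\varphi)+\mu^2a(z,\varphi)=(\sP\zeta,\varphi)\qquad\text{for all }\varphi\in V.
\]
Then $W={\rm Re}(e^{i\theta}z)$ satisfies (i). Put $\varrho=z-\hat z$. We show that
\[
|(\varrho,\varphi)+\mu^2a(\varrho,\varphi)|\le C\delta^{3/2}\|\varphi\| .
\]
Writing $\varphi=\Lambda\xi_\varphi+(\varphi-\Lambda\xi_\varphi)$, we may treat two cases. If $\varphi=\Lambda\chi$, use \eqref{moment} and $a(\hat z,\Lambda\chi)=-\int\hat z\cdot\Delta\Lambda\chi=O(|\chi|)$. If $\varphi$ vanishes on $\cS$, the harmonic gradients drop out and the expression equals $-\int_\cF(\beta-\mu^2\Delta\beta)\cdot\varphi$. By \eqref{beta} and $|\nabla d|=1$, the field $\beta-\mu^2\Delta\beta$ is $O(\delta e^{-d/2\delta}+\delta^2)$. It is supported in $\cC$, so its norm is $O(\delta^{3/2})$.

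Taking $\varphi=\bar\varrho$ gives $\|\varrho\|^2+\delta^2\|\nabla\varrho\|^2\le C\delta^{3/2}\|\varrho\|$. For $|x|>R$ we have $\curl\varrho=\curl z$, so Lemma~\ref{lem:far} applies to $\varrho$ with $m=i$, $\ell=\delta$ and $\psi=0$. Together with the Gagliardo--Nirenberg inequality, this yields
\begin{equation}\label{rem}
\|\varrho\|+\delta\|\nabla\varrho\|+\|(|x|-R)_+\nabla\varrho\|\le C\delta^{3/2},\qquad
\|\varrho\|_{L^3}\le C\delta,\qquad \|\varrho\|_{L^4}^2\le C\delta^{3/2}.
\end{equation}
Thus $W_1,W_2$ belong to $X$ and are bounded in $L^2\cap L^3$.

From now on $\hat W,p,\beta,\varrho$ denote the real parts of $e^{i\theta}\hat z$, $e^{i\theta}p$, $e^{i\theta}\beta$, $e^{i\theta}\varrho$. Then $\xi_{\hat W}$ is the vector $\xi=(\omega,v)$ of (iii). By density we may assume $\varphi\in\cD$. For $w\in V$,
\begin{equation}\label{b3}
|b(w,\varrho,\varphi)|\le C\big(\big\||w||\varrho|\big\|+\delta^{3/2}\|w\|\big)\|\varphi\|_V .
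\end{equation}
Only the term $\int(\xi_w^\sharp\cdot\nabla)\varphi\cdot\varrho$ needs comment. Split it with a cut-off equal to $1$ on $B_{R+1}$, integrate the outer part by parts, and use \eqref{rem}.

\emph{Step 3: proof of (ii).} The field $W-\sP\eta$ is the sum of $\varrho$, a field bounded by $C\delta\jx^{-3}$, and a field $\beta_0$ supported in $\cC$ with $|\beta_0|\le Ce^{-d/2\delta}$. The first two are handled by \eqref{rem}, \eqref{b3}, the embedding $V\subset L^6$ and \eqref{b2}. For the third we have $d|\beta_0|\le C\delta$ and $\|\beta_0\|_{L^1}\le C\delta$. So \eqref{hardy} gives
\[
\int|\beta_0||\varphi|\le C\delta\|\varphi\|_V,\qquad
\int|\beta_0||\tilde\varphi||\nabla\varphi|\le C\delta\|\varphi\|_V^2 .
\]

\emph{Step 4: proof of (iii).} We have $b(W,W,\varphi)=b(\hat W,\hat W,\varphi)+b(\varrho,\hat W,\varphi)+b(W,\varrho,\varphi)$. By \eqref{b2}, \eqref{rem} and \eqref{b3}, the last two terms are $O(\delta^{3/2})\|\varphi\|_V$. For the first we again consider two cases.

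Suppose that $\varphi$ vanishes on $\cS$, so that $(\sP\Gamma(\xi,\eta),\varphi)=0$. Since
\[
((p-\xi^\sharp)\cdot\nabla)p+\omega\times p=\nabla\big(\tfrac12|p|^2-p\cdot\xi^\sharp\big),
\]
an integration by parts gives
\[
b(\hat W,\hat W,\varphi)=-\int_\cC\big[((\hat W-\xi^\sharp)\cdot\nabla)\beta+(\beta\cdot\nabla)p+\omega\times\beta\big]\cdot\varphi .
\]
The leading term of $c$ in \eqref{beta} is orthogonal to $n$, so
\[
(\hat W-\xi^\sharp)\cdot n=(\nabla\Phi_\eta-\eta^\sharp)\cdot n+O(\delta)=O(d+\delta)\qquad\text{on }\cC.
\]
The bracket is therefore $O((1+d/\delta)e^{-d/2\delta}+\delta^2)$. Its product with $d$ has $L^2$ norm $O(\delta^{3/2})$, and we conclude by \eqref{hardy}.

Suppose now that $\varphi=\Lambda\chi$. Then
\[
b(\hat W,\hat W,\varphi)=\big((\hat W\cdot\nabla)\varphi,\hat W\big)+(\varphi_1,\hat W),\qquad
\varphi_1=\omega\times\varphi-(\xi^\sharp\cdot\nabla)\varphi .
\]
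In the first term the integrand vanishes on $B_R$, where $\nabla\varphi$ is skew. Outside $B_R$ it equals $(p\otimes p-\frac12|p|^2{\rm Id}):\nabla(\varphi-\chi^\sharp)$. The first factor is divergence free and $O(|x|^{-6})$, and $\varphi-\chi^\sharp$ vanishes on $\partial B_R$ and grows linearly. Hence this term is zero. The field $\varphi_1$ is a Lie bracket of solenoidal fields. It belongs to $\cD$ and equals $[\xi,\chi]^\sharp$ on $B_R$. By \eqref{moment} and \eqref{riesz},
\[
(\varphi_1,\hat W)=\cM\eta\cdot[\xi,\chi]+O(\delta^2|\chi|)=(\sP\Gamma(\xi,\eta),\varphi)+O(\delta^2|\chi|).\qedhere
\]
\end{proof}

\subsection{Averaging}\label{Saver}

Fix $\gamma$, $E$ and $\kappa$. For feedbacks $F_j$ and $F$, we write $F_j\rightsquigarrow F$ if every sequence $(w_j,g_j,y_j)$ of closed-loop solutions for $F_j$ has a subsequence along which $g_j$ converges uniformly to the configuration of a closed-loop solution for $F$.

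\begin{prop}\label{prop:aver}
Let $F$ be a feedback, $\eta_1,\eta_2\in\g$ and $\alpha\in C_c^\infty((0,\tau]\times\R^{12},\R)$. Let $\delta\to0$ along any sequence, and put $\theta=\nu t/\delta^2$.
\begin{enumerate}
\item[(a)] If the feedbacks $F_j$ are uniformly bounded and converge to $F$ uniformly on $[t_0,\tau]\times\R^{12}$ for each $t_0>0$, then $F_j\rightsquigarrow F$.
\item[(b)] $F+\nu\delta^{-2}\alpha\,\eta'(\theta)\rightsquigarrow F+\frac12\alpha^2\big(\Gamma(\eta_1,\eta_1)+\Gamma(\eta_2,\eta_2)\big)$.
\item[(c)] $F+\nu\delta^{-5/2}\alpha\,\eta'(\theta)-\delta^{-1}\alpha^2\,\Gamma(\eta(\theta),\eta(\theta))\rightsquigarrow F+\alpha^2\{\eta_1,\eta_2\}$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (a) follows from \eqref{energy} and Lemma~\ref{lem:comp}. Put $\lambda=1$ in case (b) and $\lambda=\delta^{-1/2}$ in case (c). Take a closed-loop solution, write $\alpha$ for $\alpha(t,y(t))$, and apply Lemma~\ref{lem:rel} with $Z=\lambda\alpha W(\theta)$. Then $Z(0)=0$. By (i) and (iii) of Proposition~\ref{prop:layer},
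\begin{equation}\label{R}
\cR(\varphi)=(\sP f_\delta,\varphi)+\lambda\alpha\,b(r,W,\varphi)-\lambda\dot\alpha\,(W,\varphi)+O(\delta^{1/2})\|\varphi\|_V,
\end{equation}
where $f_\delta=Y(t,g)+F(t,y)+\alpha^2N(\theta)$, with
\[
N(\theta)=\Gamma(\eta(\theta),\eta(\theta))\ \text{ in case (b)},\qquad
N(\theta)=-\Gamma\big(\cB\eta(\theta-\tfrac\pi4),\eta(\theta)\big)\ \text{ in case (c)}.
\]
We have $\|\sP f_\delta\|\le C_0$, with $C_0$ independent of $\delta$ and of the solution. Choose $M>E+1+C_0\tau\sqrt{2M}$. The function $\mathcal E(t)=E+\int_0^t\cR(r)$ is continuous. Let $T$ be the largest time in $I$ such that $\mathcal E\le M$ on $[0,T]$. By \eqref{renergy},
\[
\|r\|\le\sqrt{2M}\ \text{ on }[0,T],\qquad \int_0^T\|r\|_V^2\le C .
\]
We work on $[0,T]$, with constants independent of $\delta$, $T$ and the solution.

\emph{Step 1: the amplitude varies slowly.} Since $|\xi_w|\le C\lambda$, the quantities $g,\dot g,y,\dot y,\dot\alpha$ are $O(\lambda)$. The vector $g\xi$ depends on $g$ only through its rotation part, which is bounded. An integration by parts therefore gives $\int_0^t\lambda\alpha\,g\xi_{W(\theta)}=O(\lambda^2\delta^2)$, that is,
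\begin{equation}\label{gslow}
g(t)=\gamma(0)+\int_0^tg\xi_r+O(\delta).
\end{equation}
Hence $g,y,\dot y,\dot\alpha$ are in fact bounded, and $\ddot\alpha=O(\lambda)$.

\emph{Step 2: the remainder varies slowly.} By \eqref{b1}, \eqref{R} and the bound on $W$ in $L^2\cap L^3$, the integrand in \eqref{rweak} is at most $C\lambda(1+\|r\|_V^2)\|\varphi\|_X$. Let $h=\pi\delta^2/\nu$ be half a period. Then $\int_0^{T-h}\|r(t+h)-r(t)\|_{X'}\,{\rm d}t\le C\lambda\delta^2$, such integrals being zero if $T<h$. Lemma~\ref{lem:interp} with $\ell=\lambda^{1/2}\delta$ gives
\[
\int_0^{T-h}\|r(t+h)-r(t)\|_-\,{\rm d}t\le C\lambda^{1/2}\delta .
\]

\emph{Step 3: the large terms average out.} Let $\mathfrak l$ and $\mathfrak q$ be a linear and a bilinear form on $V$, bounded for $\|\cdot\|_-$ uniformly in $\delta$. Let $\Psi$ be one of the functions $\dot\alpha$, $\alpha\mathfrak l(r)$, $\dot\alpha\mathfrak l(r)$, $\alpha\mathfrak q(r,r)$. A shift by $h$ changes the sign of $e^{i\theta}$. So, by Steps 1 and 2, for $t\le T$,
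\begin{equation}\label{osc}
\lambda\Big|\int_0^te^{i\theta}\Psi\Big|
\le\lambda h\sup|\Psi|+\frac\lambda2\int_0^{T-h}|\Psi(s+h)-\Psi(s)|\,{\rm d}s
\le C\lambda^{3/2}\delta\le C\delta^{1/4}.
\end{equation}
For $j=1,2$ we may take $\mathfrak l(r)=(\sP\eta_j,r)$, by \eqref{riesz}. We may take $\mathfrak l(r)=b(r,W_j,\varphi)+b(W_j,r,\varphi)$ for fixed $\varphi\in\cD$. We may also take
\[
\mathfrak q(r,r_1)=b(r,\sP\eta_j,r_1)=-\int_\cF(\tilde r\cdot\nabla)\nabla\Phi_{\eta_j}\cdot r_1+(\omega_r\times r_1,\sP\eta_j),
\]
since this is bounded by $C\int\jx^{-4}|r||r_1|+C|\xi_r|\int\jx^{-3}|r_1|\le C\|r\|_-\|r_1\|_-$.

\emph{Step 4: conclusion.} Put $\varphi=r$ in \eqref{R}. By Proposition~\ref{prop:layer}(ii), replacing $W$ by $\sP\eta$ changes the time integral by $O(\lambda\delta)$. Then \eqref{osc} gives
\[
\mathcal E(t)=E+\int_0^t(\sP f_\delta,r)+O(\delta^{1/4})\le E+C_0\tau\sqrt{2M}+O(\delta^{1/4}).
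\]
For small $\delta$ this is less than $M$, so $T=\tau$. Moreover, $(r,f_\delta)$ satisfies \eqref{energy} up to $O(\delta^{1/4})$. By \eqref{rweak}, \eqref{R} and \eqref{osc}, it also satisfies \eqref{weak} up to $O(\delta^{1/4})$ for each $\varphi\in\cD$. We apply Lemma~\ref{lem:comp}. Along a subsequence $\xi_r$ converges uniformly, and so do $g$ and $y$, by \eqref{gslow}. The weak-$*$ limit of $f_\delta$ is obtained by replacing $N$ by its mean. The limit is thus a closed-loop solution for the stated feedback.
\end{proof}

\subsection{New criteria for trackability}\label{Scrit}

Given a subspace $L\subset\g$, we say that a pair $\eta_1,\eta_2\in L$ is \emph{kinematic for $L$} if $\langle\eta_i:\eta_j\rangle\in L$ for $i,j=1,2$. This is the condition for kinematic reduction of~\cite[Theorem~8.18]{BL}. It ensures that the terms added to $F$ in Proposition~\ref{prop:aver}(c) take values in $L$.

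Let $K_0=\spn\Y$. For $l\ge1$, let $K_l$ be the closed convex cone generated by $K_{l-1}$ and the vectors
\begin{equation}\label{gen}
-\langle\eta:\eta\rangle\ \text{ with }\eta\in{\rm L}(K_{l-1}),\qquad
\{\eta_1,\eta_2\}\ \text{ with $(\eta_1,\eta_2)$ kinematic for }{\rm L}(K_{l-1}).
\end{equation}
The subspaces ${\rm L}(K_l)$ increase, and $K_{l+1}=K_l$ as soon as ${\rm L}(K_l)={\rm L}(K_{l-1})$. The sequence therefore reaches a final cone $K_\infty$ in finitely many steps.

\begin{thm}\label{thm:main}
If $K_\infty=\g$, then the FTP holds for every $\nu>0$ and every bounded continuous $Y$.
\end{thm}

\begin{proof}
Fix a smooth $\gamma$ and $\epsilon,E>0$, and take $\kappa$ from Proposition~\ref{prop:spring}. Observe that if $F_j\rightsquigarrow F$ and $F$ is successful, then some $F_j$ is successful. Otherwise there would be solutions with $\max_I\dist(g_j,\gamma)\ge\epsilon$ for all $j$, and this inequality would pass to the limit.

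By Proposition~\ref{prop:spring}, some $K_l$ contains the values of a smooth successful feedback $F$. It suffices to show that, if $l\ge1$, the same is true of $K_{l-1}$.

As in~\cite[Section~4.1]{BS15}, we use a partition of unity. Choose finitely many smooth functions $\alpha_i$ with small supports and $\sum\alpha_i^2\le1$, with equality on the support of $F$, and choose points $(t_i,y_i)$ in these supports. Then $\sum\alpha_i^2F(t_i,y_i)$ is uniformly close to $F$. Approximate each $F(t_i,y_i)$ by the sum of an element of $K_{l-1}$ and a nonnegative combination of the vectors \eqref{gen}. Multiply each $\alpha_i$ by a cut-off vanishing near $t=0$. By Proposition~\ref{prop:aver}(a) we obtain a successful feedback
\[
F_0+\sum_{j=1}^J\alpha_j^2N_j,
\]
where $F_0$ is smooth with values in $K_{l-1}$, $\alpha_j\in C_c^\infty((0,\tau]\times\R^{12})$, and each $N_j$ is one of the vectors \eqref{gen}.

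If $N_J=-\langle\eta:\eta\rangle$, apply Proposition~\ref{prop:aver}(b) with $\eta_1=2\eta$ and $\eta_2=0$. If $N_J$ is a viscous product, apply Proposition~\ref{prop:aver}(c). In both cases the feedback remains successful when $\alpha_J^2N_J$ is replaced by a smooth term with values in ${\rm L}(K_{l-1})$, for a suitable $\delta>0$. We fix this $\delta$ and absorb the new term into $F_0$. After $J$ such steps the feedback takes values in $K_{l-1}$.
\end{proof}

The cones depend on the body through $\cM$ and $\cG$, which are seldom known explicitly. The next criterion uses only that they are positive definite. Let
\[
\Y^\perp=\{\chi\in\g\mid \cM Y_a\cdot\chi=0\text{ for }a=1,\dots,k\}
\]
be the space of \emph{unactuated directions}, along which the actuators do no work. It depends only on the forces and torques that they exert, and not on the body.

\begin{thm}\label{thm:any}
Assume that the Lie algebra $\mathfrak h$ generated by $\Y^\perp$ does not contain all translations. Then the FTP holds for every body $(\cS,\rho)$ as in Section~\ref{S2}, every $\nu>0$ and every bounded continuous $Y$.
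\end{thm}

\begin{proof}
Orthogonality and adjoints refer to the scalar product defined by $\cM$. Suppose that $K_\infty\ne\g$ and put $L={\rm L}(K_\infty)$. The closed cone $K_\infty/L$ contains no line, so there is $\chi=(\omega,v)\ne0$ such that
\begin{equation}\label{sep}
\cM\xi\cdot\chi\ge0\ \text{ for all }\xi\in K_\infty,\quad\text{with equality if and only if }\xi\in L .
\end{equation}
In particular $\chi\in\Y^\perp\subset\mathfrak h$. The adjoint of $[\chi,\cdot]$ is $T=\Gamma(\chi,\cdot)$, which therefore preserves $D=\mathfrak h^\perp$. Note that $D\subset K_0\subset L$ and that
\begin{equation}\label{adj}
\cM\Gamma(\xi,\eta)\cdot\chi=-\cM\xi\cdot T\eta\qquad\text{for all }\xi,\eta\in\g .
\end{equation}

First, $T|_D\ne0$. Otherwise $[\chi,\g]\subset\mathfrak h$. If $\omega=0$, then $\mathfrak h$ contains the translation $v$ and all those perpendicular to $v$. If $\omega\ne0$, then $\mathfrak h$ contains the translations perpendicular to $\omega$, and an element whose angular part is nonzero and perpendicular to $\omega$. Their brackets give the translation along $\omega$. Both cases contradict the hypothesis.

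Next, the eigenvalues of $[\chi,\cdot]$ are $0$ and $\pm i|\omega|$, so $T|_D$ has zero trace. For $\eta\in D$ we have $\Gamma(\eta,\eta)\in K_\infty$, and hence $\cM\eta\cdot T\eta\le0$ by \eqref{sep} and \eqref{adj}. A semidefinite form with zero trace vanishes. Thus $T|_D$ is skew, and by \eqref{sep} we have $\Gamma(\eta,\eta)\in L$ for all $\eta\in D$. By polarization, every pair in $D$ is kinematic for $L$.

Since $T|_D$ is skew and nonzero, there are nonzero $\eta_1,\eta_2\in D$ and $s>0$ with $T\eta_1=s\eta_2$ and $T\eta_2=-s\eta_1$. Their viscous product lies in $K_\infty$. But \eqref{adj} gives $\cM\Gamma(\cB\xi,\eta)\cdot\chi=-\cG\xi\cdot T\eta$, so that, by \eqref{visc},
\[
\cM\{\eta_1,\eta_2\}\cdot\chi=-2^{-3/2}s\,(\cG\eta_1\cdot\eta_1+\cG\eta_2\cdot\eta_2)<0 .
\]
This contradicts \eqref{sep}. Hence $K_\infty=\g$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
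If $\Y^\perp$ is itself a subalgebra, the hypothesis says that some actuator is not a pure torque. It is then also necessary for the conclusion, by Proposition~\ref{prop:sym} applied to a homogeneous ball and $\sigma=-{\rm Id}$. We do not know whether pure torques can give the FTP for a body without symmetry, and we do not claim that $K_\infty=\g$ is necessary in general.
\end{remark}

The condition $K_\infty=\g$ is necessary for the following class, which contains the ellipsoids of~\cite{CS,BS15}. Label the basis of $\g$ by the edges of the complete graph on $\{0,1,2,3\}$. The translation along the $i$th axis is $e_{0i}=e_{3+i}$, and the rotation about the $m$th axis is $e_{ij}=e_m$, where $\{i,j,m\}=\{1,2,3\}$.

\begin{thm}\label{thm:iff}
Assume that $\cS$ and $\rho$ are invariant under the reflections in the three coordinate planes, that $\Y\subset\{e_1,\dots,e_6\}$, and that $Y=0$. For every $\nu>0$ the following are equivalent:
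\begin{enumerate}
\item the FTP holds;
\item no matrix $\sigma={\rm diag}(\pm1,\pm1,\pm1)$ other than the identity fixes every element of $\Y$;
\item the graph with vertices $0,1,2,3$ and edges $\Y$ is connected;
\item $K_\infty=\g$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} and Proposition~\ref{prop:sym} give $(4)\Rightarrow(1)\Rightarrow(2)$. The matrix ${\rm diag}(\sigma_1,\sigma_2,\sigma_3)$ multiplies $e_{ij}$ by $\sigma_i\sigma_j$, where $\sigma_0=1$. If the graph has a component not containing $0$, the choice $\sigma_i=-1$ exactly on that component violates (2). So $(2)\Rightarrow(3)$.

To prove $(3)\Rightarrow(4)$, put $L={\rm L}(K_\infty)$. It is enough to show that if $\eta_1=e_{ij}$ and $\eta_2=e_{jm}$ lie in $L$, with $i,j,m$ distinct, then $e_{im}\in L$. The six characters $\sigma_i\sigma_j$ are distinct, so the invariant matrices $\cM$ and $\cG$ are diagonal. Hence $\cB\eta_1=b_1\eta_1$ and $\cB\eta_2=b_2\eta_2$ with $b_1,b_2>0$. The pair consists of two rotations, two translations, or one of each, always with different axes. In each case \eqref{Gamma} gives
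\[
\Gamma(\eta_1,\eta_1)=\Gamma(\eta_2,\eta_2)=0,\qquad
\Gamma(\eta_1,\eta_2)=c_1e_{im},\qquad \Gamma(\eta_2,\eta_1)=c_2e_{im},
\]
with $(c_1,c_2)\ne(0,0)$. If $c_1+c_2\ne0$, we conclude by taking $\eta=\eta_1\pm\eta_2$ in \eqref{gen}. If $c_1+c_2=0$, then $c_2\neq0$, the pairs $(\eta_1,\pm\eta_2)$ are kinematic for $L$, and
\[
\{\eta_1,\pm\eta_2\}=\pm2^{-3/2}c_2(b_1+b_2)\,e_{im}.\qedhere
\]
\end{proof}

\subsection{Examples}\label{Sex}

In the comparisons with Kirchhoff's model we take $Y=0$.

\emph{The submarine.} The actuators of~\cite{CS,BS15} are torques about the first two axes and a force along the third. Then $\Y^\perp=\spn\{e_3,e_4,e_5\}$ is the subalgebra of planar motions. By Theorem~\ref{thm:any}, these actuators give the FTP on a hull of any shape. For an ellipsoid with $\cM={\rm diag}(J_1,J_1,J_3,M_1,M_1,M_3)$, which is the case settled in~\cite{BS15}, the roll rate $\omega_3$ is a first integral of Kirchhoff's equations, and the cones of Section~\ref{Sprev} never reach $e_3$. There the missing motion comes from the Lie bracket $[e_1,e_2]$. In a viscous fluid the same pair produces an actual torque:
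\[
\cM\{e_1,\pm e_2\}=\pm2^{-3/2}(\cG_{11}+\cG_{22})\,e_3 .
\]

\emph{Three concurrent thrusters.} For three independent forces applied at one point, $\Y^\perp$ is the subalgebra of rotations about that point. So the FTP holds for every body. Take a homogeneous ball, with the forces applied at its centre. In Kirchhoff's model $\omega$ is then constant whatever the controls. The matrices $A(0)^{-1}A(t)$ commute with one another, and tracking fails even if the initial velocity is free.

\emph{Two actuators.} Take a ball centred at $(c,0,0)$ whose density is a nonconstant affine function of $x_1$. Its added mass acts as a point mass at the centre. Choose $c$ so that the centre of the total mass is the origin. Then $c\ne0$ and $\cM$ is diagonal, while
\[
\cG\xi\cdot\xi=G_1|\omega|^2+G_2\,|v+c\,(0,\omega_3,-\omega_2)|^2,\qquad G_1,G_2>0 .
\]
Let $\Y=\{e_1,e_6\}$, that is, one torque and one thruster. By \eqref{Gamma}, the space $D=\spn\{e_1,e_5,e_6\}$ is contained in ${\rm L}(K_1)$ and satisfies $\Gamma(D,D)\subset D$. In Kirchhoff's model a ball starting from rest therefore performs only planar motions.

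In the viscous model every pair in $D$ is kinematic for ${\rm L}(K_1)$. For $\eta\in\spn\{e_5,e_6\}$,
\[
\{se_1+s^{-1}\eta,\,0\}\longrightarrow-2^{-3/2}\,\Gamma(\cB\eta,e_1)\quad\text{modulo $D$, as }s\to\infty .
\]
Since $\cG e_5=G_2(e_5+ce_3)$ and $\cG e_6=G_2(e_6-ce_2)$, these limits fill $\spn\{e_2,e_3\}$. Thus $e_2,e_3\in{\rm L}(K_2)$, and $\langle e_2:e_6\rangle$ supplies $e_4$. Hence $K_3=\g$, and by Theorem~\ref{thm:main} the ball can track every curve in ${\rm SE}(3)$.

\begin{thebibliography}{99}

\bibitem{BL} F.~Bullo, A.~D. Lewis, Geometric Control of Mechanical Systems, Texts in Applied Mathematics 49, Springer, New York, 2005.

\bibitem{BS10} M.~Barbero-Li\~n\'an, M.~Sigalotti, High-order sufficient conditions for configuration tracking of affine connection control systems, Systems Control Lett. 59 (2010) 491--503.

\bibitem{BS15} M.~Barbero-Li\~n\'an, M.~Sigalotti, New high order sufficient conditions for configuration tracking, arXiv:1501.04026 (2015).

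\bibitem{CS} T.~Chambrion, M.~Sigalotti, Tracking control for an ellipsoidal submarine driven by Kirchhoff's laws, IEEE Trans. Automat. Control 53 (2008) 339--349.

\bibitem{BW} F.~H. Busse, T.~G. Wang, Torque generated by orthogonal acoustic waves: theory, J. Acoust. Soc. Am. 69 (1981) 1634--1638.

\bibitem{ZM} L.~Zhang, P.~L. Marston, Acoustic radiation torque on small objects in viscous fluids and connection with viscous dissipation, J. Acoust. Soc. Am. 136 (2014) 2917--2921.

\bibitem{Vl} V.~A. Vladimirov, On vibrodynamics of pendulum and submerged solid, J. Math. Fluid Mech. 7 (2005) S397--S412.

\bibitem{IM} K.~I. Ilin, A.~B. Morgulis, Vibrational flows of viscous incompressible fluids for high Reynolds numbers, Vladikavkaz. Mat. Zh. 21~(2) (2019) 5--17.

\bibitem{LR} R.~Lecaros, L.~Rosier, Control of underwater vehicles in inviscid fluids. II. Flows with vorticity, arXiv:1605.09570 (2016).

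\bibitem{Ko} J.~J. Kolumb\'an, Control at a distance of the motion of a rigid body immersed in a two-dimensional viscous incompressible fluid, arXiv:1807.06885 (2018).

\bibitem{GKS} O.~Glass, J.~J. Kolumb\'an, F.~Sueur, Remote trajectory tracking of rigid bodies immersed in a 2D perfect incompressible fluid, arXiv:2007.05235 (2020).

\bibitem{AS} A.~A. Agrachev, A.~V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005) 108--152.

\bibitem{walls} Global controllability of the Navier--Stokes equations with no-slip walls, preprint, arXiv:2612.21185 (2026).

\bibitem{Se} D.~Serre, Chute libre d'un solide dans un fluide visqueux incompressible. Existence, Japan J. Appl. Math. 4 (1987) 99--110.

\bibitem{Su} F.~Sueur, A Kato type theorem for the inviscid limit of the Navier--Stokes equations with a moving rigid body, Comm. Math. Phys. 316 (2012) 783--808.

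\bibitem{Ga} G.~P. Galdi, An Introduction to the Mathematical Theory of the Navier--Stokes Equations: Steady-State Problems, second edition, Springer, New York, 2011.

\bibitem{Ba} G.~K. Batchelor, An Introduction to Fluid Dynamics, Cambridge University Press, Cambridge, 1967.

\end{thebibliography}

\end{document}
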